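# A Total-Variation Approximation for Circularly Lagged Canonical Correlations in High-Dimensional Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies canonical correlation analysis between a $p$-dimensional time series and $m$ of its lags when $p$ is proportional to the sample size. The series is an arbitrary nonsingular mixture of Gaussian white noise and a fixed number of Gaussian autoregressive factors of order at most $m$. Lags are taken circularly, and a mean and seasonal terms at Fourier frequencies may be removed. We prove that replacing all lagged noise series by independent Gaussian regressors changes the law of the entire $p\times p$ canonical correlation matrix by a vanishing amount in total variation. Without factors, the explained and residual sums of squares are therefore asymptotically independent Wishart matrices. With factors away from the detection threshold, we obtain a Tracy–Widom law for the largest noise correlation and a calibrated sequential test for the number of factors above that threshold. The proof treats the lag operator as a variable in the orthogonal group and expands in group characters.

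## 1 Introduction

Canonical correlation analysis (CCA) between the present and the past is a standard way to reduce the dimension of a vector time series; see Box and Tiao (1977) and Tiao and Tsay (1989). Gao and Tsay (2019) use it to split a large system into dynamic factors and white noise. Unlike the eigenanalysis of autocovariances in Lam and Yao (2012) and Li et al. (2017), it is unaffected by the way the components are mixed. Gao and Tsay calibrate their test by the chi-squared approximation for independent samples, and their theory requires $p=o(T^{1/2})$, where $T$ is the sample size.

For independent samples much more is known when $p$ is proportional to $T$. The null law is the Jacobi ensemble, whose largest point has a Tracy–Widom limit (Johnstone, 2008). Finite-rank alternatives are treated by Bao et al. (2019), Ma and Yang (2021) and Yang (2021). None of this applies directly to a time series. Each observation is used once as a response and $m$ times as a regressor, so the two data matrices are functions of one another even for white noise.

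Two lines of work address this difficulty. Tieplova and Loubaton (2021) describe the limiting spectrum and the outliers of past–future canonical correlations. The work closest to ours is that of Bykhovskaya and Gorin (2022a,b) on cointegration tests. They make the lags circular, replace the lag operator by a random orthogonal matrix, and thereby couple the null canonical correlations with a Jacobi ensemble to accuracy $T^{-1+\epsilon}$. We borrow both devices. That accuracy gives the law of the largest correlations. It is coarser than the spacing in the bulk, however, so it does not give the law of a likelihood ratio statistic or of the smallest correlations, which are the quantities used by Gao and Tsay.

The goal of this paper is to settle the distribution theory for all statistics of the canonical correlation matrix at once, including its eigenvectors, and in the presence of factors. We assume Gaussian data, circular lags, a fixed autoregressive factor process of order at most $m$, and no polynomial trend. We show that the lagged noise then acts as a set of independent regressors, up to a vanishing error in total variation. To our knowledge this is new even for pure white noise and one lag.

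The proof rests on an invariance. The span of the lagged data does not change when the lag operator is multiplied by a rotation within the span of the present data. This makes the probability of any event a very smooth function of the lag operator. We exploit the smoothness by the character method of Diaconis and Shahshahani (1981).

Section 2 gives the model and the procedure, Section 3 the theorems, and Section 4 some numerical values. Section 5 concludes, and all proofs are in the Appendix. We write $\mathrm{col}(X)$ for a column space, $P_V$ for the orthogonal projection on $V$, and $d_{TV}$ for the total variation distance between laws. The group $\mathbb O(V)$ consists of the orthogonal maps that fix $V^\perp$ pointwise, and $\mathbb O(n)=\mathbb O(\mathbb R^n)$.

## 2 Methodology

### 2.1 The Setting and Method

For $t=1,\dots,T$ we observe
$$
y_t=\Theta d_t+L\begin{pmatrix}f_t\\ \varepsilon_t\end{pmatrix},\qquad f_t=\sum_{j=1}^m\Phi_jf_{t-j}+a_t. \tag{2.1}
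$$
Here $f_t\in\mathbb R^r$, $\varepsilon_t\in\mathbb R^v$, $r+v=p$, and $L$ is any nonsingular matrix. The vector $d_t$ contains a fixed number $q\ge0$ of linearly independent regressors. These are chosen from the constant and the pairs $\cos(2\pi jt/s)$, $\sin(2\pi jt/s)$, where the period $s$ divides $T$. Put $n=T-q$.

Let $Y$ be the $T\times p$ matrix of residuals from regressing $y_t$ on $d_t$. Let $S$ be the circular lag operator, $(Sx)_t=x_{t-1}$ with indices modulo $T$. Define
$$
V=\mathrm{col}(SY,\dots,S^mY),\qquad A=Y^\top Y,\qquad B=Y^\top P_VY,\qquad \widehat M=A^{-1/2}BA^{-1/2}.
$$
This is the matrix $\widehat M$ of Gao and Tsay (2019), except that missing lags are wrapped around instead of being set to zero. Its eigenvalues $\hat\lambda_1^2\ge\dots\ge\hat\lambda_p^2$ are the squared sample canonical correlations, and its eigenvectors estimate the loadings.

For comparison, let $F$ be the residual matrix of the factors. Let $E'$ be the residual matrix of $mv$ further standard Gaussian white noise series, independent of everything else. Define
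$$
\widetilde V=\mathrm{col}(SF,\dots,S^mF,E'),\qquad \widetilde B=Y^\top P_{\widetilde V}Y. \tag{2.2}
$$
Given $F$, this is an ordinary multivariate regression in which the noise is independent of the regressors.

### 2.2 Selection of $r$

Put $c_1=p/n$, $c_2=mp/n$, and
$$
b_n=\left\{\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}\right\}^2,\qquad
\sigma_n^3=\frac{b_n^2(1-b_n)^2}{n^2\sqrt{c_1c_2(1-c_1)(1-c_2)}}.
$$
Let $z_\alpha$ be the upper $\alpha$ point of the Tracy–Widom law $TW_1$. We test from the largest correlation downward and take
$$
\hat r=\#\{i:\hat\lambda_i^2>b_n+\sigma_nz_\alpha\}. \tag{2.3}
$$

## 3 Theoretical Properties

**Assumption 1.** The sequences $a_t\sim N(0,I_r)$ and $\varepsilon_t\sim N(0,I_v)$ are i.i.d. and independent of each other. The integers $r\ge0$, $m\ge1$ and the matrices $\Phi_j$ are fixed. The matrix $\Phi(z)=I-\sum_j\Phi_jz^j$ is invertible for $|z|\le1$, and $f_t$ is stationary.

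**Assumption 2.** As $T\to\infty$, $p/T\to c\in(0,1/m)$.

Nothing further is required of $L$ or $\Theta$. Some components of $f_t$ may be white, so factors driven by a fixed number of lagged noise series are allowed.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\sup_{L,\Theta}\ d_{TV}\{(A,B),(A,\widetilde B)\}\to0.
$$

Theorem 1 compares two laws in dimension $p(p+1)$. It applies to every measurable function of $\widehat M$, with no smoothness condition. Without factors it becomes a version of Cochran's theorem for autoregression.

**Theorem 2.** *Let Assumption 1 hold with $r=0$. Let $W_1$ and $W_2$ be independent Wishart matrices with scale $LL^\top$ and with $mp$ and $n-mp$ degrees of freedom. Put $\Delta_T=d_{TV}\{(B,A-B),(W_1,W_2)\}$.*

*(i) Under Assumption 2, $\Delta_T\to0$.*

*(ii) If $m=1$, then $\Delta_T=O(T^{-1+\epsilon})$ for every $\epsilon>0$, uniformly in $1\le p\le n/2$.*

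For $c<1/(m+1)$, the null canonical correlations therefore inherit every distributional limit theorem for the Jacobi ensemble, at either edge or in the bulk.

Let $\lambda_1^2\ge\dots\ge\lambda_r^2$ be the squared population canonical correlations between $f_t$ and its $m$ lags. By the *independent model* we mean CCA of $n$ i.i.d. centered Gaussian pairs, of dimensions $p$ and $mp$, with $r$ nonzero population canonical correlations.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $c<1/(m+1)$ and $\lambda_i>0$ for $i\le r$. Let $\mathcal E_T\subset\mathbb R^p$ be Borel sets. Suppose that $P\{(\hat\lambda_i^2)_{i\le p}\in\mathcal E_T\}\to\gamma$ in the independent model whenever its squared population correlations are $\lambda_i^2+O(T^{-1/2})$. Then the same limit holds in model (2.1).*

Define the detection threshold and the number of factors above it by
$$
t_c=\frac{c\sqrt m}{\sqrt{(1-c)(1-mc)}},\qquad r_+=\#\{i:\lambda_i^2>t_c\}.
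$$

**Theorem 4.** *Under the assumptions on model (2.1) in Theorem 3, if no $\lambda_i^2$ equals $t_c$, then*
$$
(\hat\lambda^2_{r_++1}-b_n)/\sigma_n\to_d TW_1,\qquad P(\hat r<r_+)\to0,\qquad P(\hat r=r_+)\to1-\alpha.
$$

## 4 Numerical Properties

We report evaluations of the limiting formulas; no simulation was run. The table uses $m=2$ and $p=50$, as in the largest design of Gao and Tsay (2019).

| $n$ | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|
| noise edge $b_n$ | 0.933 | 0.500 | 0.271 | 0.141 |
| threshold correlation $\sqrt{t_c}$ | 0.760 | 0.408 | 0.277 | 0.192 |

Theorem 2 also indicates why a chi-squared calibration fails at these sizes. Under the Wishart law, $-n\sum_i\log(1-\hat\lambda_i^2)$ has mean approximately $mp^2\{1+(m+1)p/(2n)\}$. At $n=500$ this exceeds the chi-squared mean $mp^2$ by about $7.5$ nominal standard deviations.

## 5 Concluding Remark

In the Gaussian model (2.1) with circular lags, reusing the noise as its own regressor has no asymptotic effect on the canonical correlation matrix. The proof does not cover non-Gaussian noise, zero-padded lags, polynomial trends, or a growing number of factors.

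## Appendix: Proofs

The letters $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on $T$. The residuals do not involve $\Theta$, and $L$ acts on both pairs in Theorem 1 by the same bijection. Hence we take $L=I$ and write $Y=(F,E)$. Let $G$ be the Gram matrix of $(F,SF,\dots,S^mF)$, and put $Z=(A,B,G)$. When $r=0$, all statements about $F$ are void.

### A.1 Reduction to a circular factor process

Let the *circular law* of $(f_1,\dots,f_T)$ be defined by the autoregression in (2.1) with indices modulo $T$.

**Lemma 1.** *Replacing the stationary law of the factors by the circular law changes the law of $Z$ by $o(1)$ in total variation.*

*Proof.* The density of the stationary law with respect to the circular law is $\ell(z_0)/j_T$. Here $z_t=(f_{t-m+1},\dots,f_{t+m})$, and $j_T=\prod_{\zeta^T=1}\det\Phi(\zeta)\to1$. The function $\ell$ is the stationary density of $(f_1,\dots,f_m)$ divided by the Gaussian density of $(a_1,\dots,a_m)$. It is continuous, does not depend on $T$, and has mean one under the stationary law on $\mathbb Z$.

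A common cyclic shift of factors and noise leaves $Z$ unchanged, and the law of the noise is shift invariant. So we may replace the density by $\bar\ell=(Tj_T)^{-1}\sum_t\ell(z_t)$.

The circular autocovariances converge to the stationary ones and decay geometrically in cyclic distance. Hence, for fixed $x$, $T^{-1}\sum_t\min\{\ell(z_t),x\}$ converges in probability to the stationary mean of $\min(\ell,x)$. Letting $x\to\infty$ gives $\mathbb E(1-\bar\ell)_+\to0$, and this expectation is the total variation distance. $\square$

The residual space is invariant under $S$. We identify it with $\mathbb R^n$ and regard $S$ as an element of $\mathbb O(n)$. Its eigenvalues are the $T$-th roots of unity with $q$ of them, $\zeta_1,\dots,\zeta_q$, removed. Thus
$$
\frac1{\det(I-zS)}=\frac{\prod_{i\le q}(1-\zeta_iz)}{1-z^T},\qquad |\mathrm{tr}\,S^k|\le q\quad(1\le k<T). \tag{A.1}
$$

### A.2 A model with a random lag operator

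For $U\in\mathbb O(n)$ put $\mathcal A_UF=F-\sum_jU^jF\Phi_j^\top$. The singular values of this map on $\mathbb R^{n\times r}$ lie in $[c_0,C]$. Let $\mathbb P_U$ be the law under which $\mathcal A_UF$ and $E$ have independent standard normal entries. Define $V$, $G$ and $Z$ with $U$ in place of $S$. The circular model is $\mathbb P_S$.

Write $\tau_k=\mathrm{tr}\,U^k$ and $-\log\det\Phi(z)=\sum_{k\ge1}\theta_kz^k$, where $\theta_k$ decays geometrically. Then
$$
w(U):=1/\det\mathcal A_U=\exp\Big(\sum_k\theta_k\tau_k\Big).
$$
The function $\log w$ is $C\sqrt n$-Lipschitz in the Frobenius norm. Its mean on each component of $\mathbb O(n)$ is bounded, because $\tau_k$ has mean $0$ or $1$ there for $k\le n/2$ (Diaconis and Evans, 2001). Concentration of Haar measure $dU$ (Meckes, 2019, Chapter 5) and (A.1) give
$$
\int w^2\,dU\le C,\qquad \bar w:=\int w\,dU\in[c_0,C],\qquad w(S)\in[c_0,C]. \tag{A.2}
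$$

Let $\mathbb Q$ be the law obtained by drawing $U$ from $w\,dU/\bar w$ and then $(F,E)$ from $\mathbb P_U$. The weight cancels the Jacobian, so
$$
\mathbb Q(dU,dF,dE)\propto\exp\{-\tfrac12\|\mathcal A_UF\|_F^2-\tfrac12\|E\|_F^2\}\,dU\,dF\,dE. \tag{A.3}
$$
By (A.2), $\tau_k/n\to0$ in $\mathbb Q$-probability for each $k$. Put
$$
N=(F,UF,\dots,U^{m-1}F),\qquad K_0=\{0\},\qquad K_j=\mathrm{col}(E,\dots,U^{j-1}E)\quad(1\le j\le m).
$$
Then $V=U\{\mathrm{col}(N)+K_m\}$. This space has dimension $mp$ almost surely under $\mathbb P_S$ and under $\mathbb Q$. Indeed, $U$ has simple spectrum and hence a cyclic vector $x$. The choice $Y=(x,U^mx,U^{2m}x,\dots)$ gives full rank, so almost every $Y$ does.

**Lemma 2.** *(i) Under $\mathbb Q$, the conditional law of $(A,B)$ given $G$ equals that of $(A,\widetilde B)$ given $G$ in (2.2).*

*(ii) Let $0\le j\le m$. Given $F$, $E$ and the restriction of $U$ to $\mathrm{col}(N)+K_j$, the $\mathbb Q$-law of $U$ is invariant under right multiplication by $\mathbb O(\{\mathrm{col}(N)+K_j\}^\perp)$.*

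*(iii) Suppose $b\in\mathbb O(n)$ satisfies $bN=N$ and $bK_j=K_j$ for all $j$. Then replacing $U$ by $Ub$ changes none of $U^jF$, $K_j$, $UK_j$ $(j\le m)$, nor $Z$.*

*Proof.* We use the following fact, which is immediate by induction and underlies the reduction in Killip and Nenciu (2004). Let $U$ be Haar distributed, and let $x_1,x_2,\dots$ be orthonormal, with $x_i$ determined by $Ux_1,\dots,Ux_{i-1}$. Given these images, $U$ is uniform among the orthogonal matrices that have them. In particular, $Ux_i$ is uniform on the unit sphere orthogonal to them.

Fix $(F,E)$, and obtain the $x_i$ by applying Gram–Schmidt to the columns of $N,E,UE,\dots,U^{m-1}E$ in this order. The weight in (A.3) depends only on the first $mr$ images. This proves (ii). It also shows that $V\ominus\mathrm{col}(UN)$ is a uniform $mv$-dimensional subspace of $\mathrm{col}(UN)^\perp$, independent of $E$, given $(F,UN)$. The same holds in (2.2). By rotation invariance the resulting law of $(A,B)$ depends on $(F,UN)$ only through $G$, which proves (i).

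Part (iii) follows by induction from $K_{j+1}=K_1+UK_j$. $\square$

It remains to show that $Z$ has nearly the same law under $\mathbb P_S$ and $\mathbb Q$.

### A.3 Two bounds on representations

We use three classical facts (Weyl, 1946; Goodman and Wallach, 2009).

(a) Each irreducible representation $\pi$ of $\mathbb O(n)$ has character $\chi_\pi=o_\nu$ or $\det\cdot\,o_\nu$, where $\nu$ is a partition with $l\le n/2$ parts and
$$
o_\nu(U)=\det(h_{\nu_i-i+j}-h_{\nu_i-i-j})_{i,j\le l},\qquad \sum_kh_kz^k=1/\det(I-zU).
$$
Thus $o_\nu$ is a polynomial in the $\tau_k$ that does not depend on $n$, and it has degree $|\nu|$ in the entries of $U$.

(b) The restriction of $\pi$ to $SO(n)$ has one or two irreducible parts, with highest weight $\nu$ up to the sign of the last coordinate. Each has a Gelfand–Tsetlin basis indexed by interlacing chains $\nu=\nu^{(n)}\succ\dots\succ\nu^{(1)}=\emptyset$, where $\nu^{(k)}$ has at most $k/2$ parts. A chain is counted with a factor $2$ for each even $k<n$ with $\nu^{(k)}_{k/2}>0$. The vectors fixed by $SO(u)$ correspond to the chains with $\nu^{(u)}=\emptyset$.

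(c) The number of unrestricted interlacing chains from a partition $\mu$ to $\emptyset$ in $k$ steps is $\prod_{(i,j)\in\mu}(k+j-i)/\mathrm{hook}(i,j)$.

Define $\omega(\nu)=n\sum_i\log(1+\nu_i/n)\ge\log(1+|\nu|)$. For every $\delta>0$ and all $n\ge2/\delta$,
$$
\sum_\nu e^{-\delta\omega(\nu)}\le\prod_{k\ge1}\{1-(1+k/n)^{-\delta n}\}^{-1}\le C_\delta, \tag{A.4}
$$
because $(1+k/n)^{-\delta n}$ decreases in $n$.

**Lemma 3.** *For every $\delta>0$, $|o_\nu(S)|\le C_\delta e^{\delta\omega(\nu)}$.*

*Proof.* First take the generating function $1/(1-z^T)$. Each row of the determinant in (a) then has at most one nonzero entry, equal to $\pm1$. So the determinant is $0$ or $\pm1$, as in Kostant (1976).

By (A.1), we must multiply the generating function by $q$ factors $1-\zeta z$. One such factor replaces the row for $\nu_i$ by that row minus $\zeta$ times the row for $\nu_i-1$. Expand by multilinearity. A term whose index is not a partition has two equal rows and vanishes, and zero parts can be dropped. At most $\prod_k(1+m_k)$ terms remain, where $m_k$ is the number of parts equal to $k$.

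Since $\omega(\nu)\ge\sum_km_k\log(1+k)$, for every integer $k_0\ge2$ we have
$$
\sum_k\log(1+m_k)\le k_0\log\{1+2\omega(\nu)\}+\omega(\nu)/\log k_0.
$$
Choose $k_0$ large and iterate $q$ times, noting that $\omega$ does not increase along the way. $\square$

**Lemma 4.** *Fix $\epsilon\in(0,1/2]$ and put $u=\lfloor\epsilon n\rfloor$. Let $\kappa_\pi$ be the dimension of the $\mathbb O(u)$-fixed subspace of $\pi$, divided by $\dim\pi$. Then $\kappa_\pi\le e^{-c_0\omega(\nu)}$ for all large $n$ and all $\pi$.*

*Proof.* Let $k=\lfloor u/4\rfloor$ and $\mu=(\nu_1,\dots,\nu_k)$. The chains in (b), with arbitrary top row, form a distributive lattice under entrywise maximum and minimum. Their weight is a product over entries. The inequality of Ahlswede and Daykin (1978) therefore gives
$$
|\mathcal X|\,|\mathcal Y|\le|\mathcal X\vee\mathcal Y|\,|\mathcal X\wedge\mathcal Y|
$$
for the weighted counts of any two finite sets of chains.

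Let $\mathcal X$ consist of the chains with top $\nu$ that vanish at level $u$. Let $\mathcal Y$ consist of those with top $\mu$ that vanish at level $2k$. Chains in $\mathcal X\vee\mathcal Y$ have top $\nu$. Chains in $\mathcal X\wedge\mathcal Y$ have top $\mu$ and vanish at level $u$. On $\mathcal Y$ and $\mathcal X\wedge\mathcal Y$ all weights are one and the restriction on the number of parts is void. By (b) and (c),
$$
\kappa_\pi\le\prod_{(i,j)\in\mu}\frac{n-u+j-i}{n-2k+j-i}\le\exp\Big\{-\frac u2\sum_{i\le k}\log(1+\nu_i/n)\Big\}\le\exp\Big\{-\frac{uk}{n^2}\,\omega(\nu)\Big\}.
$$
The last step uses that the $\nu_i$ decrease and that there are at most $n/2$ of them. $\square$

### A.4 Terms of high degree

Let $\mathcal U=\{U:\max_{1\le j\le m}|\tau_j|\le n/(4m)\}$. For a unit vector $x=(x_0,\dots,x_{m-1})\in\mathbb R^{mr}$, the $\mathbb P_U$-covariance $\Sigma_x$ of $Nx$ satisfies
$$
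c_0\sum_{i,j}(x_i^\top x_j)U^{i-j}\preceq\Sigma_x\preceq CI. \tag{A.5}
$$
Hence $\mathrm{tr}\,\Sigma_x\ge c_0n$ on $\mathcal U$. The entries of $N^\top N/n$ have $\mathbb P_U$-variance $O(1/n)$. So there is a constant $C_1$ such that its eigenvalues lie in $[2/C_1,C_1/2]$ with probability tending to one, under both $\mathbb P_S$ and $\mathbb Q$. Let $\mathcal G$ be the event that they lie in $[1/C_1,C_1]$.

Take $\epsilon<c$. Given $(U,F,E)$, draw a uniform subspace $J$ of $K_1\cap\mathrm{col}(N)^\perp$ of dimension $u=\lfloor\epsilon n\rfloor$. Given only $(U,F)$, it is uniform in $\mathrm{col}(N)^\perp$. The next lemma shows that this constraint is harmless after averaging over $F$. It is a second-moment calculation of the kind used for spiked matrices by Perry et al. (2018).

**Lemma 5.** *If $\epsilon$ is small enough, then for all $U\in\mathcal U$ and all continuous $g\ge0$,*
$$
\mathbb E_U\{1_{\mathcal G}\,g(J)\}\le C\Big(\int g^2\,dJ\Big)^{1/2},
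$$
*where $dJ$ is the uniform law on $u$-dimensional subspaces of $\mathbb R^n$.*

*Proof.* Write $P=P_{\mathrm{col}(N)}$ and $k=mr$. The law of $J$ is the limit, as $t\uparrow1$, of the span of $u$ independent $N(0,I-tP)$ vectors. Mix their joint density over $F\in\mathcal G$. Relative to the standard Gaussian law, the mixture has squared $L^2$ norm
$$
\mathbb E_U\{1_{\mathcal G}1_{\mathcal G'}\det(I-t^2PP')^{-u/2}\}\le\mathbb E_U\{1_{\mathcal G'}(1-\xi)^{-ku/2}\},\qquad \xi=\|PP'\|^2,
$$
where primes refer to an independent copy of $F$. By Cauchy–Schwarz it suffices to bound the right side. We condition on $F$.

On $\mathcal G'$ we have $\xi\le C_1\|PN'\|_F^2/n$. The Gaussian vector $PN'$ has dimension at most $k^2$ and bounded covariance. Hence
$$
\mathbb P_U(\mathcal G',\ \xi>x)\le Ce^{-c_0nx}. \tag{A.6}
$$
By (A.5), for each unit vector $x$ the covariance of $(I-P)N'x$ has at least $c_0n$ eigenvalues exceeding $c_0$. Thus $\|(I-P)N'x\|\le\delta\sqrt n$ has probability at most $(C\delta)^{c_0n}$. A $\delta$-net of the unit sphere of $\mathbb R^k$ then gives
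$$
\mathbb P_U(\mathcal G',\ 1-\xi\le\delta^2)\le(C\delta)^{c_0n}. \tag{A.7}
$$

Choose $\delta_0\in(0,1)$ so that the bound in (A.7) is at most $\delta^{c_0n/2}$ for $\delta\le\delta_0$. The region $1-\xi\le\delta_0^2$ contributes a bounded amount if $k\epsilon<c_0/4$. On its complement, $(1-\xi)^{-ku/2}\le e^{C\epsilon n\xi}$, and (A.6) applies for small $\epsilon$. $\square$

### A.5 Terms of low degree

**Lemma 6.** *Let $g$ be a fixed polynomial in finitely many $\tau_k$. Then $\mathbb E_{\mathbb Q}g^2=O(1)$ and*
$$
\sup_{|h|\le1}|\mathrm{Cov}_{\mathbb Q}\{h(Z),g\}|\to0.
$$

*Proof.* We use a conditional form of the Laplacian method for traces (Fulman, 2012).

Put $K_{m+1}=\mathbb R^n$. For $1\le j\le m+1$, let $R_j$ be the projection on $K_j\ominus K_{j-1}$. Let $P_j$ be the projection on the subspace $B_j$ of $K_j\ominus K_{j-1}$ orthogonal to $\mathrm{col}(N)$. By Assumption 2, $n_j=\dim B_j\ge c_0n$. The projection $P_0=I-\sum_jP_j$ has bounded rank.

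Let $\mathcal F$ be generated by $F$, $E$, and $U^jF$, $UK_j$ for $j\le m$. It contains $Z$ and all the $P_j$. By Lemma 2, $\mathbb Q$ is preserved by $U\mapsto Ub$ with $b$ uniform on $\mathbb O(B_j)$, and this operation fixes $\mathcal F$. Therefore
$$
\mathbb E_{\mathbb Q}(\mathcal Lf\mid\mathcal F)=0,\qquad \mathcal L=\sum_jn_j^{-1}\sum_X\partial_X^2, \tag{A.8}
$$
for every polynomial $f(U)$ with bounded $\mathcal F$-measurable coefficients. Here $\partial_X$ differentiates along $Ue^{tX}$. The matrix $X$ runs over $e_ae_b^\top-e_be_a^\top$, $a<b$, for an orthonormal basis $(e_a)$ of $B_j$. Direct calculation gives
$$
\begin{aligned}
\sum_XXMX&=P_jM^\top P_j-\mathrm{tr}(P_jM)P_j,\\
\sum_X\mathrm{tr}(XM)\,\mathrm{tr}(XM')&=\mathrm{tr}(P_jMP_jM'^\top)-\mathrm{tr}(P_jMP_jM').
\end{aligned} \tag{A.9}
$$
Write $\Gamma(f,f')=\sum_jn_j^{-1}\sum_X\partial_Xf\,\partial_Xf'$.

*Step 1: bounded moments.* Let $f=\mathrm{tr}(D_1U\cdots D_kU)$, where $k\ge1$ and the $D_i$ are $\mathcal F$-measurable contractions. By (A.9), $\Gamma(f,f)=O(1)$ and
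$$
\mathcal Lf=-kf+O(1)+O(n^{-1})\sum|f'f''|,
$$
where the sum is finite and $f'$, $f''$ are traces of the same form with fewer factors. Applying (A.8) to $f^{2s}$ gives
$$
k\,\mathbb Ef^{2s}\le C\,\mathbb E\Big\{|f|^{2s-1}\Big(1+n^{-1}\sum|f'f''|\Big)\Big\}+C\,\mathbb Ef^{2s-2}.
$$
By Hölder's inequality and induction on $k$, every moment of $f$ is bounded.

In particular, $\mathrm{tr}(P_jU^i)$ has bounded moments for $i\ge1$. Using (A.9) again,
$$
\mathcal L\tau_k=-k\tau_k+\beta_k+o(1),\qquad \beta_k=k\,\mathrm{tr}(P_0U^k)+2\sum_{i=1}^{k-1}(k-i)\sum_j\frac{\mathrm{tr}(P_jU^{-i}P_jU^{k-i})}{n_j}, \tag{A.10}
$$
where the error tends to zero in every $L^s$.

*Step 2: concentration of the coefficients.* Call a random variable *concentrated* if it differs from a bounded deterministic sequence by $o_P(1)$. We show that the bounded variables $\beta_k$ and $\Gamma(\tau_k,\tau_l)$ are concentrated.

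Let $M$ be a fixed word in $U^{\pm1}$ and the $R_j$. A Haar matrix is a product of $n$ independent factors, each a reflection or the identity. Changing one factor, or one column of $E$, changes $M$ by a matrix of bounded rank and norm. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,M/n)=O(1/n)$ under Haar measure. By (A.2), $\mathrm{tr}\,M/n$ is also concentrated under $\mathbb Q$. Since $P_j-R_j$ has bounded rank, this handles every term except $\mathrm{tr}(P_0U^k)$.

For that term, whenever the inverses exist,
$$
\mathrm{tr}(P_0U^k)=\sum_j\mathrm{tr}\{(N^\top R_jN)^{-1}N^\top R_jU^kR_jN\}.
$$
Write $F=\sum_{i\ge0}U^i\Xi\Psi_i^\top$, where $\Psi_i$ decays geometrically and $\Xi=\mathcal A_UF$ is standard Gaussian and independent of $(U,E)$. Given $(U,E)$, each entry of $N^\top MN/n$ has variance $O(1/n)$. Its conditional mean is a geometrically convergent series of normalized traces of words. So these entries are concentrated.

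It remains to bound the inverses. The matrix on the left of (A.5) has eigenvalues $c_0\|\sum_ix_i\zeta^i\|^2$, where $\zeta$ runs over the eigenvalues of $U$. These $\zeta$ are asymptotically uniform on the circle, and a nonzero polynomial has finitely many zeros. Since $R_j$ has rank at least $c_0n$, compactness of the unit sphere gives $\min_x\mathrm{tr}(R_j\Sigma_x)\ge c_0n$ with probability tending to one. Hence $N^\top R_jN\succeq c_0nI$ with probability tending to one, and $\mathrm{tr}(P_0U^k)$ is concentrated.

*Step 3: induction.* Let $g=\prod_i\tau_{k_i}$ have weighted degree $D=\sum_ik_i\ge1$. By the product rule, (A.10) and Step 2,
$$
\mathcal Lg=-Dg+g_1+o_{L^1}(1),
$$
where $g_1$ has lower weighted degree and bounded deterministic coefficients. By (A.8) and induction on $D$, $\mathbb E(g\mid\mathcal F)$ is within $o(1)$ of a constant in $L^1$. Since $Z$ is $\mathcal F$-measurable, the lemma follows. $\square$

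### A.6 Proof of Theorem 1

Fix $\epsilon\le1/(16m^2)$ as in Lemma 5. Let $\psi(U,J)\in[0,1]$ be a continuous function of
$$
\max_{1\le j\le m}\big|\mathrm{tr}\{U(I-P_J)\}^j\big|/n
$$
that equals one below $1/(8m)$ and zero above $3/(16m)$. This maximum differs from $\max_j|\tau_j|/n$ by at most $m\epsilon$. Therefore:

- $\psi$ vanishes outside $\mathcal U$;
- $\psi=1$ for all $U$ near $S$, when $T$ is large;
- $\mathbb Q(\psi=1)\to1$.

Let $h=h(Z)$ be continuous, bounded by one, and zero outside $\mathcal G$. Define
$$
H(U)=w(U)\,\mathbb E_U(h\psi).
$$
This is a bounded class function on $\mathbb O(n)$. It is continuous at $S$, because the matrices defining $V$ and $J$ have full rank $\mathbb P_S$-almost surely. Its Fourier coefficients are
$$
\widehat H(\pi)=\int H\chi_\pi\,dU=\bar w\,\mathbb E_{\mathbb Q}\{h\psi\chi_\pi(U)\}.
$$

Replace $U$ by $Ub$, with $b$ uniform on $\mathbb O(J)$. This preserves $\mathbb Q$ by Lemma 2(ii) with $j=0$. It preserves $h$ by Lemma 2(iii), because $J\subset K_1$. It preserves $\psi$ because $b(I-P_J)=I-P_J$. We may therefore replace $\chi_\pi(U)$ in $\widehat H(\pi)$ by $\mathrm{tr}\{\pi(U)\Pi_J\}$, where $\Pi_J$ projects on the $\mathbb O(J)$-fixed vectors.

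Schur orthogonality gives $\int|\mathrm{tr}\{\pi(U)\Pi_J\}|^2dU=\kappa_\pi$ for every $J$. By Lemma 5, Cauchy–Schwarz and (A.2),
$$
|\widehat H(\pi)|\le C\sqrt{\kappa_\pi}.
$$
Lemmas 3 and 4, together with (A.4), now yield
$$
\sum_{|\nu|>D}|\widehat H(\pi)\chi_\pi(S)|\le CD^{-c_0} \tag{A.11}
$$
for all $D\ge1$, uniformly in $h$ and in large $T$.

The Fourier series of $H$ thus converges absolutely at $S$. Its sum is $H(S)$, as one sees by convolving with the heat kernel and using continuity at $S$.

Consider the finitely many terms with $|\nu|\le D$. Those with character $\det\cdot\,o_\nu$ vanish once $u>D$. Indeed, each monomial of $o_\nu(Ub)$ then misses some column of the $u\times u$ block of $b$, and changing the sign of that column reverses the determinant. For the other terms, Lemma 6 gives
$$
\widehat H(\pi)=\bar w\,\mathbb E_{\mathbb Q}h\ \mathbb E_{\mathbb Q}o_\nu+o(1)
$$
uniformly in $h$. Since $H(S)=w(S)\mathbb E_Sh$, we obtain
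$$
|\mathbb E_Sh-\gamma_{T,D}\,\mathbb E_{\mathbb Q}h|\le CD^{-c_0}+o(1), \tag{A.12}
$$
where $\gamma_{T,D}$ does not depend on $h$.

Let $h_0(G)\in[0,1]$ be continuous, zero outside $\mathcal G$, and equal to one when the eigenvalues of $N^\top N/n$ lie in $[2/C_1,C_1/2]$. Taking $h=h_0$ in (A.12) shows that $|\gamma_{T,D}-1|\le CD^{-c_0}+o(1)$. Next take $h=h_0h_1$, where $h_1$ is any continuous function bounded by one. Let $T\to\infty$ and then $D\to\infty$. The laws of $Z$ under $\mathbb P_S$ and $\mathbb Q$ are thus at total variation distance $o(1)$.

By Lemma 1, the same is true with the stationary model in place of $\mathbb P_S$. In particular, the two laws of $G$ are close. Lemma 2(i) and the triangle inequality complete the proof. $\square$

### A.7 Proofs of Theorems 2–4

*Proof of Theorem 2.* When $r=0$, the space $\widetilde V$ is independent of $Y$. Part (i) follows from Theorem 1 and Cochran's theorem.

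For (ii), the law of $(A,B)$ is unchanged if $S$ is replaced by an independent uniform conjugate $U$ of $S$. Given $E$, the pair $(A,B)$ depends only on the coset $UK$, where $K=\mathbb O(K_1)\times\mathbb O(K_1^\perp)$. A uniform coset gives exactly the Wishart law.

The Grassmannian is a symmetric space, so each $\pi$ has at most one $K$-fixed direction. By Plancherel's formula, the chi-squared divergence of the coset law from the uniform law is
$$
\sum\chi_\pi(S)^2/\dim\pi,
$$
summed over the nontrivial $\pi$ that have such a direction. These exclude the determinant and the representations of dimension $n$, so $\dim\pi\ge n(n-1)/2$ for large $n$. Also $K$ contains a copy of $\mathbb O(\lfloor n/2\rfloor)$, so Lemma 4 gives $1/\dim\pi\le e^{-c_0\omega(\nu)}$. Hence, for $0<\epsilon<1$,
$$
1/\dim\pi\le Cn^{-2+2\epsilon}e^{-\epsilon c_0\omega(\nu)}.
$$
By Lemma 3 and (A.4), the divergence is $O(n^{-2+2\epsilon})$. Its square root bounds $\Delta_T$. $\square$

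*Proof of Theorem 3.* By Theorem 1 we may work in model (2.2). The case $r=0$ is immediate. Otherwise, put
$$
\widehat R=(F^\top F)^{-1/2}F^\top P_{\mathrm{col}(SF,\dots,S^mF)}F(F^\top F)^{-1/2},
$$
and define $\widetilde R$ in the same way with $P_{\widetilde V}$. Let $R$ be the population version of $\widehat R$. Its eigenvalues are $\lambda_i^2\in(0,1)$, and $\sqrt n(\widehat R-R)$ is tight.

By rotation invariance, the law of the sample canonical correlations given $(F,\widetilde V)$ depends only on $\widetilde R$. Given $F$,
$$
I-\widetilde R\ \overset d=\ (I-\widehat R)^{1/2}\beta(I-\widehat R)^{1/2},
$$
where $\beta$ is an $r\times r$ matrix beta variable with parameters $(n-mp)/2$ and $mv/2$. By Scheffé's lemma, $\sqrt n(\beta-\mathbb E\beta)$ converges in total variation to a nondegenerate Gaussian symmetric matrix. Hence the functions
$$
g_T(x)=P\{(\hat\lambda_i^2)\in\mathcal E_T\mid\widehat R=R+x/\sqrt n\}
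$$
are asymptotically equicontinuous on compact sets of symmetric matrices. Let $g$ be a locally uniform subsequential limit.

The same functions $g_T$ describe the independent model, with its correlations placed in blocks of dimensions $r$ and $mr$. If its population matrix is $R+x/\sqrt n$, then $\sqrt n(\widehat R-R)\to_dx+\xi$, where $\xi$ is a centered Gaussian matrix whose law does not depend on $x$. The hypothesis gives $\mathbb Eg(x+\xi)=\gamma$ for every $x$.

Gaussian convolution is injective on bounded continuous functions, so $g\equiv\gamma$. Thus $g_T\to\gamma$ locally uniformly, and tightness finishes the proof. $\square$

*Proof of Theorem 4.* We use the following result for the independent model (Johnstone, 2008, for rank zero; Bao et al., 2019; Ma and Yang, 2021; Yang, 2021, the last two allowing correlations that depend on $n$). Suppose $c_1$ and $c_2$ have positive limits with sum below one. Suppose also that the finitely many nonzero squared population correlations stay away from $t_c$ and from one. Then the $r_+$ largest squared sample correlations exceed $b_n$ by a positive constant with probability tending to one, and $(\hat\lambda_{r_++1}^2-b_n)/\sigma_n\to_dTW_1$.

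Theorem 3 transfers both statements to model (2.1). The assertions about $\hat r$ follow from (2.3). $\square$
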